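\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\bits}{\{0,1\}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\AC}{\mathsf{AC}^0}
\newcommand{\LWE}{\mathsf{LWE}}
\newcommand{\Dec}{\mathsf{Dec}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\TV}{TV}

\title{Nearly Tight Hardness of Learning Constant-Depth Circuits\\ at Every Depth from LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
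\maketitle

\begin{abstract}
The algorithm of Linial, Mansour and Nisan learns polynomial-size depth-$d$ circuits on $N$ variables from uniform examples in time $2^{O(\log^d N)}$. We show that the exponent $d$ is optimal at every depth. If learning with errors (LWE) in dimension $n$, with polynomial modulus, cannot be solved in time $2^{o(n)}$, then for each $d\ge2$ no learner runs in time $2^{o((\log N/\log\log N)^d)}$. The labels are noiseless, the inputs are uniform, and the learner may be improper. If LWE only resists time $2^{O(n^\beta)}$, for some $\beta>0$, then polynomial-time learning is impossible at every depth $d>1/\beta$.

The main tool removes the noise from LWE without enlarging the modulus beyond a polynomial. We construct a prime $Q=\poly(n)$ and a rounding function $g:\Z_Q\to\bits$ such that LWE samples can be converted, one at a time and with exponentially small error, into exact samples $(x,g(\langle x,s\rangle))$ with $x$ uniform.
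\end{abstract}

\section{Introduction}\label{sec:intro}

The low-degree algorithm of Linial, Mansour and Nisan~\cite{LMN93} is one of the basic results of computational learning theory. Combined with the sharp Fourier bounds of~\cite{Bop97,Tal17}, it learns polynomial-size circuits of depth $d$ on $N$ variables from uniform random examples, to constant accuracy, in time $2^{O(\log^dN)}$. For $d=2$ this is the familiar $N^{O(\log N)}$ bound for DNFs and decision trees. Can any algorithm lower the exponent $d$?

Kharitonov~\cite{Kha93} showed that quasipolynomial time is necessary if factoring is subexponentially hard. His bound has the form $2^{\log^{\Omega(d)}N}$ and applies to sufficiently large depth. Arunachalam, Grilo and Sundaram~\cite{AGS21} obtained hardness at large constant depth from Ring-LWE. Hardness at depth three is known under assumptions on local pseudorandom generators~\cite{AR16,DV21}, and hardness at depth two was conjectured in~\cite{BFKL93}. Most recently, Vardi~\cite{Var26} derived nearly tight bounds for juntas, decision trees and DNFs from LWE. The examples in that reduction are encoded ciphertexts, which are far from uniform, and the paper asks about uniform examples. To our knowledge, the exponent $d$ has not been established under a standard assumption in the literature.

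We establish it, from LWE, for all depths.

\paragraph{Quantitative lower bounds and comparison with upper bounds.}
Suppose that LWE with polynomial modulus has no $2^{o(n)}$-time distinguisher. For every fixed $d\ge2$, we rule out learning depth-$d$ circuits with $N$ gates from uniform examples in time
\[
 2^{o\left((\log N/\log\log N)^d\right)}
\]
(Theorem~\ref{thm:exp}). The complexity of the problem is therefore $2^{(\log N)^{d\pm o(1)}}$.

\paragraph{Polynomial-time hardness from any subexponential assumption.}
Suppose only that LWE has no $2^{O(n^\beta)}$-time distinguisher, where $\beta>0$ may be arbitrarily small. Then circuits of any depth $d>1/\beta$ cannot be learned from uniform examples in polynomial time (Theorem~\ref{thm:beta}). The condition $\beta>1/2$ in~\cite{Var26} corresponds to $d=2$. A black-box reduction that reached a depth $d<1/\beta$ would yield a subexponential algorithm for LWE.

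\paragraph{Removing the noise from LWE.}
The usual way to make LWE deterministic is to round $\langle x,s\rangle$, as in learning with rounding (LWR)~\cite{BPR12}. The noise changes the rounded value near the rounding boundaries, so the reductions of~\cite{BPR12,AKPW13,BGMRR16} need a modulus larger than the number of samples. Newton and Richelson~\cite{NR23} showed that a natural class of sample-by-sample reductions cannot avoid a large modulus. Our learners see quasipolynomially many examples, and a modulus of that size would reduce the exponent $d$ to about $d/3$.

We show that the obstacle disappears when the rounding function is changed on a small, explicit set. For the modified function there is a sample-by-sample reduction with polynomial modulus and exponentially small error (Theorems~\ref{thm:round} and~\ref{thm:lwr}). The construction of this function is the main new ingredient of the paper. It also gives uniform-distribution hardness for automata and depth-two threshold circuits from the \emph{polynomial} hardness of LWE (Corollary~\ref{cor:poly}).

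Recent work constructs lattice-based pseudorandom functions in $\mathsf{NC}^1$ and $\mathsf{TC}^0$~\cite{DJK26,Qia26}. The generic simulation of these classes by constant-depth circuits loses a constant factor in the depth, and hence in the exponent that we want to determine.

\paragraph{Organization.}
The assumptions and the learning model appear in Section~\ref{sec:prelim}, the results in Section~\ref{sec:results}, and an outline of the argument in Section~\ref{sec:overview}. Section~\ref{sec:discussion} lists what remains open. Full proofs are in Appendices~\ref{app:proofs} and~\ref{app:poly}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Let $[m]=\{1,\dots,m\}$ and $\T=\R/\Z$. Logarithms have base two. We write $\TV$ for total variation distance, $\one_J$ for the indicator of a set $J$, and $*$ for convolution. Intervals are intervals of integers. The letter $n$ is reserved for the LWE dimension and $N$ for the number of Boolean variables.

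\subsection{LWE and our assumptions}

\paragraph{Parameters and distributions.}
In the problem $\LWE(n,q)$, an algorithm may request independent samples $(u,b)\in\Z_q^n\times\T$. In one case the samples are uniform. In the other, a secret $v\in\Z_q^n$ is drawn uniformly once, and each sample has $u$ uniform and
\[
 b=\langle u,v\rangle/q+e \bmod 1,\qquad e\sim\cN(0,\alpha^2),\qquad \alpha=\sqrt n/q~.
\]
A \emph{distinguisher} is a randomized algorithm whose acceptance probabilities in the two cases differ by more than $1/10$ for all large $n$. As is customary, we describe reductions with real numbers and exact sampling. Working with $\poly(n)$ bits of precision adds error at most $2^{-n}$ per generated symbol, which is negligible in all our arguments.

\paragraph{Two hardness assumptions.}
Fix a sufficiently large absolute integer constant $C$ and let $q=n^C$.

\begin{assumption}\label{ass:exp}
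$\LWE(n,q)$ has no distinguisher running in time $2^{o(n)}$.
\end{assumption}

\begin{assumption}\label{ass:beta}
For a fixed $\beta\in(0,1)$, $\LWE(n,q)$ has no distinguisher running in time $2^{O(n^\beta)}$.
\end{assumption}

\paragraph{Relation to earlier assumptions.}
These parameters lie in the range of Regev's worst-case reduction~\cite{Reg09}, and the fastest known attacks take time $2^{\Theta(n)}$. Subexponential assumptions with polynomial modulus and many samples are common in hardness of learning~\cite{GVV22,DKMR22}. Our assumptions are not identical to those of~\cite{Var26}, which take $q=n^2$ and $\Theta(n\log n)$ samples. We use a larger polynomial modulus and limit the samples only by the running time. On the other hand, we allow every $\beta>0$.

\subsection{Learning under the uniform distribution}

A learner for a class of Boolean functions receives independent examples $(y,f(y))$, where $y$ is uniform in $\bits^N$ and $f$ is an unknown member of the class. With probability at least $9/10$, it must output a hypothesis that agrees with $f$ on at least $9/10$ of the cube. The hypothesis may have any form. The class is \emph{learnable in time $T(N)$} if producing the hypothesis and evaluating it at a point each take time at most $T(N)$. As in~\cite{Var26}, this time bound applies whatever examples are supplied.

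We write $\AC_d$ for the functions on $\bits^N$ computed by depth-$d$ circuits with at most $N$ AND and OR gates of unbounded fan-in, whose inputs are literals.

\section{Results}\label{sec:results}

\subsection{Constant-depth circuits under the exponential assumption}

\begin{theorem}\label{thm:exp}
Under Assumption~\ref{ass:exp}, for every fixed $d\ge2$, the class $\AC_d$ is not learnable under the uniform distribution in time
\[
 T(N)=2^{o\left((\log N/\log\log N)^d\right)}~.
\]
\end{theorem}

\paragraph{Comparison with the best known upper bounds.}
The exponent is within a factor $(\log\log N)^d$ of that of the low-degree algorithm. With membership queries, $\AC_d$ is learnable in time $2^{O(\log^{d-1}N)}$~\cite{Jac97,Ghe26}. Under the assumption, then, queries save a full power of $\log N$ in the exponent at every depth, up to $\log\log N$ factors.

\subsection{Constant-depth circuits under subexponential assumptions}

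\begin{theorem}\label{thm:beta}
Under Assumption~\ref{ass:beta}, for every fixed $d>1/\beta$, the class $\AC_d$ is not learnable under the uniform distribution in time
\[
 T(N)=2^{O\left((\log N/\log\log N)^{\beta d}\right)}~.
\]
In particular, it is not learnable in polynomial time.
\end{theorem}

For $d=2$, the hard functions in both theorems are decision trees with at most $N$ leaves.

The threshold $1/\beta$ is the natural one. Consider a reduction that solves LWE in time $2^{O(n^\beta)}$ using a learner for $\AC_d$ as a black box. It only creates instances with $\log N=O(n^\beta)$. Running it with the low-degree algorithm solves LWE in time $2^{O(n^{\beta d})}$, which contradicts Assumption~\ref{ass:exp} if $d<1/\beta$.

\subsection{Noise-free LWE with polynomial modulus}

Both theorems rest on the following unconditional statement. It says that a random affine map can turn any known bounded noise into a uniform residue whose rounded value is known.

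\begin{theorem}\label{thm:round}
For every integer $L\ge1$ and every $\eps\in(0,1/2)$, there are a prime $Q$ with $L<Q\le\poly(L,\log(1/\eps))$ and a function $g:\Z_Q\to\bits$, equal to $1$ on a fraction $p\in[0.45,0.55]$ of $\Z_Q$, with the following property. For every distribution $\nu$ on $\{0,\dots,L\}$, there is a distribution $\pi_\nu$ on triples $(a,c,\sigma)\in\Z_Q\times(\Z_Q\setminus\{0\})\times\bits$ such that
\begin{equation}\label{eq:round}
 \TV\bigl((a+ce,\ \sigma),\ (z,\ g(z))\bigr)\le\eps~,
\end{equation}
where $(a,c,\sigma)\sim\pi_\nu$ and $e\sim\nu$ are independent, and $z$ is uniform in $\Z_Q$. The pair $(Q,g)$ is computable in time $\poly(L,\log(1/\eps))$. For rational $\nu$, the distribution $\pi_\nu$ is computable in time polynomial in $Q$ and the length of $\nu$.
\end{theorem}

Let $Q_n,g_n,p_n$ be given by this theorem for $L=2n$ and $\eps=2^{-n}$. Thus $Q_n\le n^{C_0}$ for an absolute constant $C_0$. Any $C\ge C_0+3$ suffices in Assumptions~\ref{ass:exp} and~\ref{ass:beta}.

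\begin{theorem}\label{thm:lwr}
There is a randomized $\poly(n)$-time map from single samples of $\LWE(n,Q_n)$ to $\Z_{Q_n}^{n+1}\times\bits$ that behaves as follows, up to total variation distance $2^{-\Omega(n)}$. A sample with secret $v$ is mapped to $(x,g_n(\langle x,s\rangle))$, where $x$ is uniform and $s=(-v,1)$. A uniform sample is mapped to a uniform $x$ and an independent bit with mean $p_n$.
\end{theorem}

\begin{corollary}\label{cor:poly}
Suppose that $\LWE(n,Q_n)$ has no polynomial-time distinguisher. Then neither deterministic finite automata with $N$ states, nor depth-two threshold circuits with $N$ gates and integer weights bounded by $N$, are learnable in polynomial time under the uniform distribution on $\bits^N$.
\end{corollary}

\section{Proof overview}\label{sec:overview}

We follow~\cite{Var26} in letting the secret select a few entries from large tables, and in rounding those entries to few bits. What has to change is the distribution. The tables must be uniform, and the label must be an exact function of them.

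\paragraph{1. Hiding a sparse sum.}
Take a $k\times W$ array that is uniform, except that $k$ secret entries, one per row, have a sum close to zero. If $k\log W\ge2n\log q$, then LWE implies that many such arrays with the same secret positions look uniform. This is a form of the sparse-secret reduction of~\cite{Mic18,GVV22}. After rounding the entries to $\Z_Q$, the secret sum is an error $e\in\{0,\dots,k\}$ with a known distribution $\nu$.

\paragraph{2. Affine maps.}
Multiply the array by $c\ne0$ and add $a$ to its first row. The secret sum becomes $a+ce$, and the array is still uniform given this sum. If $g$ is constant on the progression $a,a+c,\dots,a+kc$, we know the label without knowing $e$. So we need a two-coloring $g$ of $\Z_Q$ in which the uniform measure on each color is a mixture of $\nu$-weighted progressions. Randomizing a sum by an affine map in this way recalls the quadratic-residue protocol of Feige, Kilian and Naor~\cite{FKN94}. However, a random-like coloring has monochromatic progressions of length $k$ only when $Q=2^{\Omega(k)}$, and we need $Q=\poly(n)$.

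\paragraph{3. Constructing the coloring.}
Start with ordinary rounding, in which each color is an arc. Progressions of step $1$ cover an arc evenly, except near its two ends. We first prove a patching lemma: far from the ends, the covering density can be changed arbitrarily on a short run of points, by using progressions with many different steps.

Next, lay out $\Z_Q$ in rows of length $w$, so that progressions of step $w$ are vertical. We supply the mass missing at an end of an arc by a thin vertical strip through that end. The strip crosses the other arc, where we recolor it, and it stops well inside its own arc. It meets each row in a short run, so the patching lemma accommodates it. Every end of an arc now lies in the middle of a strip, and every end of a strip lies in the middle of an arc. No boundary is left uncovered.

\paragraph{4. Computing the target in depth $d$.}
The target is $g$ applied to a sum of $k$ residues. For $k=t^{d-1}$, the standard construction for parity gives depth-$d$ circuits of size $n^{O(t)}$. With $t\approx n^{1/d}$ and $W=q^{2t}$, both the circuit size and the number of variables are at most $N=n^{O(t)}$. Hence $n=\Theta((\log N/\log\log N)^d)$, which gives both lower bounds.

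\section{Discussion}\label{sec:discussion}

Under exponential LWE, our bounds determine the power of $\log N$ needed to learn each level of $\AC$ from uniform examples. They leave a factor $(\log\log N)^d$ in the exponent. They do not give hardness for juntas of arbitrarily slowly growing size, which is another question of~\cite{Var26}, and they do not apply to learners with membership queries. It would be interesting to prove a lower bound of $2^{(\log N)^{d-1-o(1)}}$ in that model. Finally, Theorem~\ref{thm:lwr} concerns our modified rounding function and makes no claim about ordinary LWR.

\appendix
\section{Proofs}\label{app:proofs}

Sections~\ref{sec:patch} and~\ref{sec:color} prove Theorem~\ref{thm:round}. Sections~\ref{sec:hide}--\ref{sec:circuits} construct the hard examples and their circuits. Section~\ref{sec:final} proves Theorems~\ref{thm:exp} and~\ref{thm:beta}.

\subsection{Patching a mixture of progressions}\label{sec:patch}

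Let $\nu$ be a distribution on $\{0,\dots,L\}$. Write $\nu_{a,c}$ for the probability mass function of $a+ce$, where $e\sim\nu$. A \emph{mixture} is a finite nonnegative linear combination of functions $\nu_{a,c}$ with \emph{steps} $c\ne0$. We do not normalize its total mass. We use these terms both on $\Z$ and on $\Z_Q$.

For an interval $J=[j_0,j_1]$, put
\[
 \phi_J=\nu*\one_J=\sum_{a\in J}\nu_{a,1}~.
\]
This function takes values in $[0,1]$, vanishes outside $[j_0,j_1+L]$, and equals $1$ on $[j_0+L,j_1]$. A \emph{run} is a nonempty interval with at most $7L$ elements.

\begin{lemma}[Patching]\label{lem:patch}
For every $L\ge1$ and $\eps\in(0,1/2)$ there is an integer $D$, with $100L\le D\le\poly(L,\log(1/\eps))$, such that the following holds for every $\nu$. Let $R_1,\dots,R_m$ be runs whose $D$-neighborhoods are disjoint and contained in an interval $J$. Let $u:\Z\to[0,1]$ agree with $\phi_J$ outside these runs. Then some mixture with steps $0<|c|\le D$ is within $m\eps$ of $u$ in $\ell_1$.
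\end{lemma}

\begin{proof}
Partition $J$ into intervals $J_i$, each containing the $D$-neighborhood of $R_i$. Then $\phi_J=\sum_i\phi_{J_i}$. On $R_i$ the $i$th summand equals $1$ and the others vanish. It therefore suffices to treat a single run $R$.

Set
\[
 H=7L,\qquad \gamma=\frac1{L+1},\qquad M=16H^2(L+1)^5~.
\]
Choose a positive integer $P=O(L\log(2L/\eps))$ with $\sqrt{2(P+2)LM}\,e^{-\gamma P/2}\le\eps$, and let $D=(P+4)LM$.

Let $\kappa$ be the law of $c_1-c_2$, where $c_1,c_2$ are uniform in $[M]$, conditioned on $c_1\ne c_2$. Then $\kappa(c)\le1/M$ for all $c$. If $U$ denotes the uniform distribution on $[M]$, the Fourier transform of $\kappa$ satisfies
\begin{equation}\label{eq:fejer}
 \widehat\kappa(\xi)=\frac{|\widehat U(\xi)|^2-1/M}{1-1/M}\ge-\frac1{M-1}~.
\end{equation}

\paragraph{Switching to many steps near $R$.}
Let $J'$ be the $(P+3)LM$-neighborhood of $R$. Since convolution is commutative,
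\begin{equation}\label{eq:switch}
 \phi_J=\nu*\Bigl(\one_J-\sum_c\kappa(c)\,\nu_{0,c}*\one_{J'}\Bigr)
        +\sum_{a,c}\kappa(c)\,\phi_{J'}(a)\,\nu_{a,c}~.
\end{equation}
For $|c|<M$, the function $\nu_{0,c}*\one_{J'}$ is at most $1$ and is supported in $J$. The expression in parentheses is thus nonnegative, and the first term is a mixture with step $1$. Also, $\phi_{J'}(a)=1$ whenever $a$ is within $(P+2)LM$ of $R$.

\paragraph{Emptying $R$.}
Call a pair $(a,c)$ with $\kappa(c)>0$ \emph{bad} if $a+ce\in R$ for some $0\le e\le L$, and \emph{good} otherwise. Delete the bad pairs from the last sum in~\eqref{eq:switch}. They all have $\phi_{J'}(a)=1$, so the deleted mass at $z$ is
\[
 \omega(z)=\sum_{(a,c)\text{ bad}}\kappa(c)\,\nu_{a,c}(z)
 =\Pr_{e\sim\nu,\,c\sim\kappa}\bigl[(z-ce,c)\text{ is bad}\bigr]~.
\]
This equals $1$ on $R$. For $z\notin R$, the event requires $z+c(e'-e)\in R$ for one of the $L$ values $e'\ne e$, and each such value allows at most $H$ steps $c$. Hence
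\begin{equation}\label{eq:omega}
 \omega(z)\le LH/M\qquad(z\notin R)~.
\end{equation}
Moreover, $\omega$ vanishes at distance more than $LM$ from $R$.

\paragraph{Refilling $R$.}
Choose $e_0$ with $\nu(e_0)\ge\gamma$, and add the mixture
\[
 \mu_1=\sum_{z\in R}\frac{u(z)}{\nu(e_0)M}\sum_{c=M+1}^{2M}\nu_{z-ce_0,\,c}~.
\]
Each of these progressions meets $R$ only at $z$, because $c>H$. So $\mu_1=u$ on $R$. A point outside $R$ is reached by at most one step $c$ for each $z\in R$ and $e\ne e_0$, so $\mu_1\le H(L+1)/M$ outside $R$. The function $\mu_1$ vanishes at distance more than $2LM$ from $R$.

We now have a mixture $\mu=\phi_J-\omega+\mu_1$ that equals $u$ on $R$. Outside $R$, the error $r=u-\mu$ equals $\omega-\mu_1$. It has at most $4LM$ nonzero values, each of magnitude at most $H(L+1)/M$. By the choice of $M$,
\begin{equation}\label{eq:residual}
 \|r\|_2\le2H(L+1)\sqrt{L/M}\le\gamma/2~.
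\end{equation}

\paragraph{Correcting the error outside $R$.}
On the square-summable real functions that vanish on $R$, define the symmetric operator
\[
 Sh=\sum_{(a,c)\text{ good}}\kappa(c)\,\langle h,\nu_{a,c}\rangle\,\nu_{a,c}~.
\]
It preserves this space because good progressions avoid $R$. We claim that its spectrum lies in $[\gamma/2,1]$. Summing over all pairs, Parseval's identity gives
\[
 \sum_{a,c}\kappa(c)\langle h,\nu_{a,c}\rangle^2
 =\int_0^1|\widehat h(\xi)|^2\sum_{e,e'}\nu(e)\nu(e')\,\widehat\kappa\bigl((e-e')\xi\bigr)\,d\xi~.
\]
The inner sum is at most $1$. Its diagonal terms contribute $\sum_e\nu(e)^2\ge\gamma$, so by~\eqref{eq:fejer} it is at least $\gamma-1/(M-1)$. By Jensen's inequality and~\eqref{eq:omega}, the bad pairs contribute at most
\[
 \sum_{(a,c)\text{ bad}}\kappa(c)\langle h^2,\nu_{a,c}\rangle
 =\sum_zh(z)^2\omega(z)\le\frac{LH}M\|h\|_2^2~.
\]
The claim follows because $1/(M-1)+LH/M\le\gamma/2$.

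Now take $h=\sum_{i=0}^{P-1}(\mathrm{Id}-S)^ir$. By~\eqref{eq:residual},
\[
 \|h\|_\infty\le\|h\|_2\le\frac2\gamma\|r\|_2\le1,
 \qquad
 \|r-Sh\|_2=\|(\mathrm{Id}-S)^Pr\|_2\le e^{-\gamma P/2}~.
\]
One application of $S$ extends a support by at most $LM$. Thus $h$ is supported within $(P+1)LM$ of $R$, and $r-Sh$ within $(P+2)LM$ of $R$. Cauchy--Schwarz and the choice of $P$ give
\[
 \|u-(\mu+Sh)\|_1=\|r-Sh\|_1\le\eps~.
\]

It remains to check that $\mu+Sh$ is a mixture. Adding $Sh$ changes the coefficient of a good pair in the last sum of~\eqref{eq:switch} to $\kappa(c)\bigl(\phi_{J'}(a)+\langle h,\nu_{a,c}\rangle\bigr)$. If the inner product is nonzero, then $a$ is within $(P+2)LM$ of $R$, and so $\phi_{J'}(a)=1$. The inner product is at least $-1$, so the coefficient is nonnegative. All steps used have magnitude at most $2M\le D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:round}}\label{sec:color}

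Take $D$ from Lemma~\ref{lem:patch} and let $w=100D$. Linnik's theorem~\cite{Lin44} states that the least prime congruent to $1$ modulo $m$ is at most $m^{O(1)}$. Let $Q$ be this prime for $m=w^2$, and write
\[
 Q=wY+1,\qquad A=(Y+1)w/2~.
\]
Then $Y$ is a positive multiple of $w$, and $A\equiv w/2\pmod w$. Since $Q$ is a prime larger than $D$, any map $y\mapsto z_0+c_0y$ from $\Z$ to $\Z_Q$ with $c_0\not\equiv0$ sends the mixtures of Lemma~\ref{lem:patch} to mixtures on $\Z_Q$. It does not increase $\ell_1$ distances.

\paragraph{Arcs and strips.}
Split $\Z_Q$ into the \emph{arcs} $I_1=[0,A-1]$ and $I_0=[A,Q-1]$. Each has between $0.49Q$ and $0.51Q$ points. For $z_0\in\{0,A\}$, define two \emph{strips} in $\Z_Q$:
\begin{align*}
 V^+(z_0)&=\{z_0+x+yw:\ 0\le x<L,\ \ -0.6Y\le y\le0.1Y\}~,\\
 V^-(z_0)&=\{z_0+x+yw:\ -L\le x<0,\ \ -0.1Y\le y\le0.6Y\}~.
\end{align*}
A \emph{column} of a strip is obtained by fixing $x$. For $0\le i<2Y$, let $R_i\subseteq\Z_Q$ consist of the points within $L+2$ of $iw/2$. These runs are at mutual distance more than $40D$. The two centered at $0$ and $A$ are the \emph{end runs}. Each of the others lies inside one arc, at distance more than $40D$ from its endpoints, and is called an \emph{inner run} of that arc. We need three facts.
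\begin{enumerate}
\item[(a)] Distinct triples $(z_0,x,y)$ in the definition of the strips give distinct points.
\item[(b)] Every strip point lies in a run.
\item[(c)] The strip points that lie in end runs are exactly those with $y=0$.
\end{enumerate}

To prove them, suppose that $z_0+x+yw\equiv z_0'+x'+y'w\pmod Q$, with $z_0,z_0'\in\{0,A\}$, $|x|,|x'|\le L+2$ and $|y|,|y'|\le0.6Y$. The two sides differ by $jQ$ with $|j|\le1$. Reducing modulo $w$ gives $z_0=z_0'$ and $x-x'=j$. It follows that $y-y'=jY$.

If both triples belong to strips and $j=1$, then $y\ge0.4Y$ and $y'\le-0.4Y$. This forces $x<0\le x'$, contradicting $x-x'=1$. The case $j=-1$ is symmetric, and (a) follows. If instead $y'=0$, then $y=jY$ forces $y=0$, which gives (c). For (b), the representative of a strip point in $[0,Q-1]$ is $z_0+x+yw-jQ$ with $|j|\le1$. It is within $L+1$ of $iw/2$ for some $0\le i\le2Y$, and the value $i=2Y$ gives $Q-1\equiv-1$.

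\paragraph{The coloring.}
Let $g=\sigma$ on $I_\sigma$ outside the strips. Give $V^+(z_0)$ the color of the arc that begins at $z_0$, and give $V^-(z_0)$ the color of the arc that ends at $z_0-1$. This is well defined by (a). By (c), every point whose color differs from that of its arc lies in an inner run. The strips have at most $4LY\le0.04Q$ points, so $p\in[0.45,0.55]$.

\paragraph{Covering one color.}
Fix $\sigma$ and write $I_\sigma=[z_1,z_2-1]$. The strips of color $\sigma$ are $V^+(z_1)$ and $V^-(z_2\bmod Q)$. Let $\phi=\phi_{[z_1,\,z_2-L-1]}$. It vanishes outside $I_\sigma$, and equals $1$ on $I_\sigma$ except possibly at the first $L$ and the last $L$ points. Call these $2L$ points \emph{deficient}. They are exactly the points with $y=0$ in the two strips of color $\sigma$.

Consider a column of one of these strips, with $y\in[y_1,y_2]$. Place on it the function $y\mapsto\phi_{[y_1,\,y_2-L]}(y)$, and change its value at $y=0$ to $1-\phi(z)$, where $z$ is the deficient point of the column. Since $0.1Y\ge10D$, Lemma~\ref{lem:patch} applies with the single run $\{0\}$. Let $\psi$ be the sum of these functions over the $2L$ columns. Then $\psi$ is within $2L\eps$ of a mixture.

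By (a), $\psi$ takes values in $[0,1]$. It is supported on the strips of color $\sigma$. There it equals $1$, except possibly at the deficient points and at the first and last $L$ points of each column. The latter points are within $0.02Q$ of one of
\[
 z_1+0.1Q,\qquad z_1+0.4Q,\qquad z_2-0.1Q,\qquad z_2-0.4Q~,
\]
so they lie in $I_\sigma$. In particular, $\psi=1$ at every point of color $\sigma$ outside $I_\sigma$.

Now let $u=\one_{g^{-1}(\sigma)}-\psi$, which takes values in $[0,1]$. Outside $I_\sigma$ we have $u=0=\phi$. At the deficient points, $u=\phi$ by construction. Any other point of $I_\sigma$ that is not in an inner run belongs to no strip, by (b) and (c), so $u=1=\phi$ there. Thus $u$ agrees with $\phi$ outside the inner runs of $I_\sigma$. By Lemma~\ref{lem:patch}, $u$ is within $2Y\eps$ of a mixture. Therefore $\one_{g^{-1}(\sigma)}=u+\psi$ is within $2(L+Y)\eps$ of a mixture.

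\paragraph{Normalizing.}
The two mixtures define nonnegative weights on triples $(a,c,\sigma)$. Let $\mu$ be the resulting measure of $(a+ce,\sigma)$, and let $\tau$ be the law of $(z,g(z))$. We have shown that
\[
 \|\mu-Q\tau\|_1\le4(L+Y)\eps\le Q\eps~.
\]
The total weight $Z$ thus satisfies $|Z/Q-1|\le\eps$, and hence $\|\mu/Z-\tau\|_1\le2\eps$. Dividing the weights by $Z$ gives $\pi_\nu$ and proves~\eqref{eq:round}.

The prime $Q$ is found by trial division, and $g$ is explicit. Minimizing the left side of~\eqref{eq:round} over $\pi_\nu$ is a linear program with $O(Q^2)$ variables and constraints. \qed

\subsection{Hiding a sparse sum}\label{sec:hide}

For $s\in[W]^k$ and a $k\times W$ array $X$ over an abelian group, let $\Sigma_s(X)=\sum_{j=1}^kX_{j,s_j}$. Let $\cP_s$ be the following distribution on $\T^{k\times W}$. All entries except $(k,s_k)$ are independent and uniform. The remaining entry is set so that $\Sigma_s(X)=\eta\bmod1$, for an independent $\eta\sim\cN(0,k^2\alpha^2)$.

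The next lemma is a variant of the reductions in~\cite{Mic18,GVV22}. We include a proof for completeness.

\begin{lemma}\label{lem:hide}
Let $k\ge2$ and $W^k\ge q^{2n}$. Suppose that a test accepts samples from $\cP_s$, for one uniformly chosen $s$, with probability at least $\Delta$ higher than it accepts uniform samples. Then some algorithm for $\LWE(n,q)$ has advantage at least $(\Delta-q^{-n/2})/(2kW)$. It runs the test once and spends $\poly(n,k,W)$ time per sample.
\end{lemma}

\begin{proof}
Consider a source of arrays $G\in\T^{k\times W}$ that is either uniform or \emph{structured}. In the structured case, uniform vectors $K_{j,i}\in\Z_q^n$ are fixed once. Each sample then has entries $G_{j,i}=\langle u,K_{j,i}\rangle/q+E_{j,i}$, with a fresh uniform $u$ and fresh independent $E_{j,i}\sim\cN(0,\alpha^2)$. By a hybrid argument over the $kW$ entries, advantage $\delta$ against this source gives advantage $\delta/(kW)$ against $\LWE(n,q)$. We process the source in two ways.

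\paragraph{First transformation.}
Choose $s$ uniformly. Let $B$ be the integer linear map that replaces entry $(k,s_k)$ by minus the sum of the entries $(j,s_j)$, $j<k$, and keeps all other entries. Then $\Sigma_s\circ B=0$, and $\|B\|^2\le k$ by Cauchy--Schwarz. Map each $G$ to $BG+F$, where $F$ is a fresh centered Gaussian array with covariance $\alpha^2(k\,\mathrm{Id}-BB^\top)$.

If $G$ is uniform, then $BG$ is uniform on the kernel of $\Sigma_s$, and $\Sigma_s(F)$ has variance $k^2\alpha^2$. The output therefore has law $\cP_s$. If $G$ is structured, then the output is structured with vectors $BK$ and with independent noise of variance $k\alpha^2$ in each entry. Let $p_1$ and $p_2$ be the acceptance probabilities of the test in these two cases.

\paragraph{Second transformation.}
Add independent Gaussian noise of variance $(k-1)\alpha^2$ to each entry. A structured source becomes structured with vectors $K$ and noise variance $k\alpha^2$, and a uniform source stays uniform. Let $p_3$ and $p_4$ be the respective acceptance probabilities.

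\paragraph{Comparing the two.}
The experiments defining $p_2$ and $p_3$ differ only in using $BK$ or $K$. Averaged over $s$, the law of $BK$ has density
\[
 K\longmapsto\frac{q^n}{W^k}\,\#\{s:\Sigma_s(K)=0\}
\]
with respect to the uniform law. The events $\Sigma_s(K)=0$ have probability $q^{-n}$ and are pairwise independent. The density thus has variance at most $q^n/W^k\le q^{-n}$, and so $|p_2-p_3|\le q^{-n/2}$.

Pick one of the two transformations at random, run the test, and negate its answer if the first was picked. The advantage against the source is
\[
 \tfrac12(p_1-p_2)+\tfrac12(p_3-p_4)\ge\tfrac12(\Delta-q^{-n/2})~.\qedhere
\]
\end{proof}

\subsection{From a small sum to an exact label}\label{sec:exact}

From now on write $Q=Q_n$, $g=g_n$ and $p=p_n$.

\begin{lemma}\label{lem:exact}
Let $\Sigma:\Z_Q^m\to\Z_Q$ be linear, let $\Sigma(x_0)=1$, and let $\nu$ be a distribution on $\{0,\dots,2n\}$. Given a random $x\in\Z_Q^m$, draw $(a,c,\sigma)\sim\pi_\nu$ independently and output $(cx+ax_0,\sigma)$.
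\begin{enumerate}
\item[(i)] Suppose that $x$ is uniform conditioned on $\Sigma(x)$, and that the law of $\Sigma(x)$ is within $\delta$ of $\nu$. Then the output is within $\delta+2^{-n}$ of $(x^*,g(\Sigma(x^*)))$, for uniform $x^*$.
\item[(ii)] If $x$ is uniform, the output is within $2^{-n}$ of a uniform vector with an independent bit of mean $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $x\mapsto cx+ax_0$ is a bijection that carries the fiber $\Sigma^{-1}(e)$ onto $\Sigma^{-1}(a+ce)$. In case (i), the output vector is therefore uniform on its fiber, given the fiber and $\sigma$. The same is true of $x^*$. The distance thus equals the distance between $(a+c\Sigma(x),\sigma)$ and $(z,g(z))$, and Theorem~\ref{thm:round} bounds it. In case (ii), the output vector is uniform for each fixed triple. The mean of $\sigma$ is within $2^{-n}$ of $p$ by~\eqref{eq:round}.
\end{proof}

The procedure uses $x_0$ and $\nu$, but it does not use $\Sigma$.

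\begin{lemma}\label{lem:examples}
Let $2\le k\le n$. There is a $\poly(n,W)$-time randomized map from $\T^{k\times W}$ to $\Z_Q^{k\times W}\times\bits$ that behaves as follows, up to distance $O(2^{-n})$. For every $s$, it sends $\cP_s$ to $(x,g(\Sigma_s(x)))$ with $x$ uniform. It sends the uniform distribution to a uniform $x$ with an independent bit of mean $p$.
\end{lemma}

\begin{proof}
Round each entry to $x_{j,i}=\lceil QX_{j,i}\rceil\bmod Q$. Uniform arrays stay uniform. The distribution $\cP_s$ is invariant under adding $h/Q$, for any $h\in\Z_Q^{k\times W}$ with $\Sigma_s(h)=0$. Hence, under $\cP_s$, the array $x$ is uniform conditioned on $\Sigma_s(x)$.

For $j<k$, let $\theta_j=\lceil QX_{j,s_j}\rceil-QX_{j,s_j}$. These variables are uniform in $[0,1)$, and independent of each other and of $\eta$. We have
\[
 \Sigma_s(x)\equiv e:=\lceil Q\eta+\theta_1+\dots+\theta_{k-1}\rceil\pmod Q~.
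\]
The law of $e$ does not depend on $s$. Since $C\ge C_0+3$, the standard deviation of $Q\eta$ is $Qk\alpha\le1/n$. Except with probability $2\exp(-n^2/2)$, we have $|Q\eta|<1$, and then $e\in\{0,\dots,k\}$.

Each probability $\Pr[e\le j]$ is the integral of an explicit piecewise polynomial, the distribution function of $\sum_i\theta_i$, against a Gaussian density. It can be computed to accuracy $2^{-2n}$ in $\poly(n)$ time, by truncating the Gaussian at $n$ standard deviations and integrating its Taylor series. This gives a rational distribution $\nu$ on $\{0,\dots,k\}$ within $2^{-n}$ of the law of $e$, for large $n$.

Let $x_0$ be the array with ones in its first row and zeros elsewhere. Then $\Sigma_s(x_0)=1$ for every $s$, and Lemma~\ref{lem:exact} completes the proof.
\end{proof}

\subsection{Boolean encoding and circuits}\label{sec:circuits}

Read $y\in\bits^{2n}$ as an integer and let $\Dec(y)=\lfloor Qy/2^{2n}\rfloor\in\Z_Q$. Each residue has $2^{2n}/Q\pm1$ preimages. A uniform preimage of a uniform residue is therefore within $Q2^{-2n}$ of a uniform string. On $k\times W$ arrays of such strings, define
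\[
 f_s(y)=g\Bigl(\sum_{j=1}^k\Dec(y_{j,s_j})\Bigr)~.
\]

\begin{lemma}\label{lem:circuit}
Let $d\ge2$, $k=t^{d-1}$ and $\Lambda=2nQ$. Then $f_s$ has a depth-$d$ circuit with at most $(2\Lambda)^{t(d-1)}$ gates. If $d=2$, it has a decision tree with at most $\Lambda^t$ leaves.
\end{lemma}

\begin{proof}
Compute $\Dec$ by reading bits from the most significant one, stopping as soon as the value is determined. The nodes at a given depth correspond to disjoint intervals. A node is internal only if its interval contains one of the $Q-1$ pairs of consecutive integers at which $\Dec$ changes. The tree thus has at most $2n(Q-1)+1\le\Lambda$ leaves.

We show by induction on $d$ that, for every $S\subseteq\Z_Q$, the predicate ``the sum of $t^{d-1}$ decoded residues lies in $S$'' has circuits of the stated depth and size, with either type of top gate. For $d=2$, composing $t$ trees gives a tree with at most $\Lambda^t$ leaves. This yields both a DNF and a CNF with at most $\Lambda^t+1$ gates.

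For $d>2$, split the residues into $t$ equal groups. The predicate is
\[
 \bigvee_{z_1+\dots+z_t\in S}\ \bigwedge_{i=1}^t\ [\text{group $i$ has sum }z_i]~.
\]
Use circuits of depth $d-1$ with a top AND gate for the brackets, and merge the two adjacent AND layers. The depth is $d$, and the size grows by a factor of at most $1+tQ^t\le(2\Lambda)^t$. For a top AND gate, apply this to the complement of $S$ and negate.
\end{proof}

\subsection{From learning to LWE distinguishing}\label{sec:final}

Fix $d\ge2$ and set
\[
 t=\lceil n^{1/d}\rceil,\qquad k=t^{d-1},\qquad W=q^{2t},\qquad N=n^{C_1t}~.
\]
For large $n$ we have $2\le k\le n$, and $W^k=q^{2t^d}\ge q^{2n}$. Choose the integer $C_1$, depending only on $C$ and $d$, so that $N\ge2nkW$ and $N\ge(2\Lambda)^{t(d-1)}$. After adding dummy variables, every $f_s$ is a function on $\bits^N$ in $\AC_d$. For $d=2$, it is also a decision tree with at most $N$ leaves. Moreover,
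\begin{equation}\label{eq:scale}
 \log N=\Theta(n^{1/d}\log n),\qquad
 n=\Theta\bigl((\log N/\log\log N)^d\bigr)~.
\end{equation}

\begin{lemma}\label{lem:reduction}
Suppose that a learner learns every $f_s$ under the uniform distribution in time $T(N)=2^{o(n)}$. Then $\LWE(n,q)$ has a distinguisher running in time $\poly(N)\,T(N)$.
\end{lemma}

\begin{proof}
We first build a test for Lemma~\ref{lem:hide}. Given an array, apply Lemma~\ref{lem:examples}, replace each residue by a uniform preimage under $\Dec$, and append uniform dummy bits. Run the learner on the examples produced in this way. Then produce one more example, and accept if the hypothesis predicts its label.

At most $T(N)+1$ examples are used. Each is within $O(2^{-n})+kWQ2^{-2n}$ of its ideal distribution, so the total error is $o(1)$. For arrays from $\cP_s$, the ideal examples are uniform and labeled by $f_s$. The test then accepts with probability at least $0.81-o(1)$. For uniform arrays, the last label is ideally independent of everything else and has mean $p$. The test then accepts with probability at most $0.55+o(1)$. By Lemma~\ref{lem:hide}, we obtain an algorithm for $\LWE(n,q)$ with advantage at least $\delta=1/(10kW)$, for all large $n$.

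To amplify the advantage, run this algorithm $O(\delta^{-2})$ times on fresh samples. In each run, choose a new uniform $v'\in\Z_q^n$ and replace every $(u,b)$ by $(u,b+\langle u,v'\rangle/q)$. Uniform samples stay uniform, while LWE samples acquire a uniform secret that is independent across runs. Make the same number of runs on self-generated uniform samples, and accept if the two acceptance frequencies differ by more than $\delta/2$. By Hoeffding's inequality, the answer is correct with probability at least $2/3$ in both cases. Since $1/\delta\le10N$, the total time is $\poly(N)\,T(N)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:exp} and~\ref{thm:beta}]
If $T(N)$ is as in Theorem~\ref{thm:exp}, then~\eqref{eq:scale} gives $\log T(N)=o(n)$. Since $d\ge2$, it also gives $\log N=o(n)$. Lemma~\ref{lem:reduction} yields a distinguisher running in time $2^{o(n)}$, contrary to Assumption~\ref{ass:exp}.

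If $T(N)$ is as in Theorem~\ref{thm:beta}, then $\log T(N)=O(n^\beta)$. The condition $d>1/\beta$ implies $d\ge2$ and $\log N=o(n^\beta)$. Lemma~\ref{lem:reduction} yields a distinguisher running in time $2^{O(n^\beta)}$, contrary to Assumption~\ref{ass:beta}. The excluded running times include all polynomials, because $\beta d>1$.
\end{proof}

\section{Consequences of polynomial hardness}\label{app:poly}

\begin{proof}[Proof of Theorem~\ref{thm:lwr}]
Given $(u,b)$, let $b'\in\Z_Q$ be the integer nearest to $Qb$, and set $x=(u,b'+n)$. A uniform sample gives a uniform $x$. For a sample with secret $v$, put $s=(-v,1)$. Then $\langle x,s\rangle=n+e'$, where $e'$ is an $\cN(0,n)$ variable rounded to the nearest integer and is independent of $u$. So $x$ is uniform conditioned on $\langle x,s\rangle$. Except with probability $2\exp(-n/2)$, we have $n+e'\in\{0,\dots,2n\}$. As in Lemma~\ref{lem:examples}, we compute a rational $\nu$ on this set within $2^{-\Omega(n)}$ of the law of $n+e'$. Now apply Lemma~\ref{lem:exact} with $x_0=(0,\dots,0,1)$.
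\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Apply Theorem~\ref{thm:lwr}, and replace each coordinate of $x$ by a uniform $2n$-bit integer congruent to it modulo $Q$. Up to distance $2^{-\Omega(n)}$, an LWE sample becomes a uniform string $y$ of length $m=2n(n+1)$ with label
\[
 f(y)=g\Bigl(\sum_{i=1}^mw_iy_i\bmod Q\Bigr)~,
\]
for weights $w_i\in\{0,\dots,Q-1\}$ determined by the secret. An automaton with $(m+1)Q$ states computes $f$ by storing its position and the partial sum, and ignoring any later bits. Writing $g_j=g(j\bmod Q)$, we also have
\[
 f(y)=g_0+\sum_{j=1}^{mQ}(g_j-g_{j-1})\,\one\Bigl[\sum_iw_iy_i\ge j\Bigr]~.
\]
So $f$ has a depth-two threshold circuit with polynomial size and weights. Pad the input with uniform bits to a suitable length $N=\poly(n)$. A polynomial-time learner for either class then predicts a fresh label with probability at least $0.81-o(1)$ on LWE samples, and at most $0.55+o(1)$ on uniform samples. This gives a polynomial-time distinguisher.
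\end{proof}

\end{document}
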